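\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\bB}{\mathbf B}
\newcommand{\rd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title{TH$\varepsilon$O POULA in High Dimension and at Low Temperature:\\
Nearly matching upper and lower error bounds}
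\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim and Sabanis proved that TH$\varepsilon$O POULA (TheoPouLa) with learning rate $\lambda$ approximates a nonconvex Gibbs measure with long-run Wasserstein-1 error at most $C_1\sqrt\lambda$. Their constant is at least exponential in both the dimension $d$ and the inverse temperature $\beta$. We show that, up to a polynomial in $\beta+d$, it can be replaced by $\max\{1,C\beta/d\}^{d/2}$. Thus the constant is polynomial in $d$ when $\beta\le d/C$. It is also polynomial in $\beta$ in every fixed dimension, although the mixing time may be exponential in $\beta$. A family of examples shows that the rate $\sqrt\lambda$, the threshold $\beta\asymp d$ and the leading exponent $d/2$ are all sharp. We also raise the Wasserstein-2 rate from $1/4$ to $1/2$ and improve the excess risk bound. The algorithm is unchanged, and the stochastic gradient needs only two moments.
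\end{abstract}

\section{Introduction}

Training a neural network leads to a problem of the form
\begin{equation}\label{eq:problem}
\text{minimize}\quad u(\theta):=\E[F(\theta,X_0)]+\frac{\eta}{2r+2}|\theta|^{2r+2},\qquad\theta\in\R^d,
\end{equation}
where the loss $F$ is nonconvex and its gradient may grow polynomially. Langevin methods approach \eqref{eq:problem} by discretizing
\begin{equation}\label{eq:sde}
\rd Z_t=-h(Z_t)\,\rd t+\sqrt{2\beta^{-1}}\,\rd B_t,\qquad h=\nabla u,
\end{equation}
whose invariant law $\pi_\beta\propto e^{-\beta u}$ favors global minimizers when $\beta$ is large. TheoPouLa, due to Lim and Sabanis \cite{LS}, is a discretization that damps the large coordinates of a stochastic gradient and amplifies the small ones. The main theorem of \cite{LS} and its corollary give, for its iterates $\theta_n^\lambda$,
\begin{equation}\label{eq:old}
W_1(\cL(\theta_n^\lambda),\pi_\beta)\le C_1\lambda^{1/2}+C_2e^{-C_0\lambda n},\qquad
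W_2(\cL(\theta_n^\lambda),\pi_\beta)\le C_3\lambda^{1/4}+C_4e^{-C_5\lambda n}.
\end{equation}

The constants come from a contraction estimate for \eqref{eq:sde}, and the formulas in \cite{LS} give $C_1\ge e^{c(\beta+d)}$. In optimization $d$ is large and $\beta$ is larger still, so \eqref{eq:old} is informative only for exponentially small learning rates. The \emph{transient} term must deteriorate exponentially in $\beta$, because barriers take that long to cross. It is less clear how large the \emph{bias} constant $C_1$ has to be.

We answer this question. The best constant $C_1$ is polynomial in $d$ for $\beta\le cd$. For $\beta\ge Cd$ and $d\ge6$, its worst-case value satisfies
\begin{equation}\label{eq:answer}
\log C_1=\frac d2\log\frac\beta d+O\Big(d\log\log\frac\beta d+\log\beta\Big).
\end{equation}

Section~\ref{sec:main} states the results and Section~\ref{sec:comparison} compares them with the literature. Section~\ref{sec:examples} constructs the examples behind the lower bounds. Section~\ref{sec:proofs} derives the theorems from a sequence of lemmas, which are proved in the appendices.

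\subsection{Related work: tamed algorithms and perturbations of Markov processes}

Nonasymptotic guarantees for nonconvex learning by stochastic gradient Langevin dynamics go back to \cite{RRT}. For superlinear stochastic gradients, the rates in \eqref{eq:old} are known for TUSLA \cite{TUSLA}, TheoPouLa \cite{LS} and e-TH$\varepsilon$O POULA \cite{eTheo}. Other tamed schemes have better rates in $\lambda$ or polynomial dependence on $d$ \cite{mTULA,kTULA,LN,LMS,RELTA}. These analyses pass from short to long times through a contraction or log-Sobolev constant, which is in general exponential in $\beta$.

Our approach draws on several earlier ideas. For a finite Markov chain, the effect of small relative changes in the transition probabilities is controlled by the number of states, whatever the mixing time \cite{OC}; see also \cite{TVW}. Our estimate of this type adapts the step-function argument behind the improved Cheeger inequality of \cite{KLLOT}. Higher-order spectral gaps have also been used for multimodal sampling with data-based initialization \cite{KLV}. Turning an error into a small drift and applying Girsanov's theorem is in the spirit of generalized couplings \cite{KS}. At high temperature we use the weighted synchronous coupling of Monmarch\'e \cite{Mon}. The lower bounds use the Poisson equation as in \cite{MST}. They exploit the mean shift caused by a gradient-dependent denominator, an effect studied by Zhou and Chen \cite{ZC}.

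\subsection{Our contributions}
\begin{itemize}
\item We replace $C_1$ by $\max\{1,C\beta/d\}^{d/2}$ times a polynomial in $\beta+d$ whose degree depends only on $r$ (Theorem~\ref{thm:W1}).
\item We prove a lower bound of the same form, up to a logarithm in the base, within the class of problems considered in \cite{LS} (Theorem~\ref{thm:lower}).
\item In $W_2$ we obtain the rate $1/2$ with a constant exponential in $\beta$, and show that this dependence is necessary. We also obtain the rate $1/4$ with a constant polynomial in $\beta$ for fixed $d$ (Corollary~\ref{cor:W2}). In fixed dimension, a learning rate polynomial in the target excess risk therefore suffices (Theorem~\ref{thm:risk}).
\end{itemize}

\section{The Algorithm and Main Results}\label{sec:main}

\subsection{Preliminaries and Assumptions}

Fix $q\ge1$, $r\ge q/2$, $\eta\in(0,1)$ and $L\ge1$. Throughout, $d\ge1$, $\beta\ge1$, $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$. The data $(X_n)$ are i.i.d., the $(\xi_n)$ are i.i.d.\ standard Gaussian vectors in $\R^d$, and these two sequences and $\theta_0$ are independent. Put $G=\nabla_\theta F$ and $g(\theta)=\E[G(\theta,X_0)]$. As in \cite{LS}, the stochastic gradient is unbiased, that is, $h(\theta)=g(\theta)+\eta\theta|\theta|^{2r}$.

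\begin{assumption}\label{ass:mean}
For all $\theta,\theta'\in\R^d$, $\ |g(\theta)-g(\theta')|\le L(1+|\theta|+|\theta'|)^{q-1}|\theta-\theta'|$.
\end{assumption}

\begin{assumption}\label{ass:var}
For all $\theta\in\R^d$, $\ \E|G(\theta,X_0)|^2\le L^2(1+|\theta|)^{2q}$.
\end{assumption}

\begin{remark}
In \cite{LS} the Lipschitz condition is imposed on every $G(\cdot,x)$, with constant $L_G(1+|x|)^\rho$, and $X_0$ has $16\rho(2r+1)$ moments. The constants there also involve $\E|G(0,X_0)|^4$. These conditions imply Assumptions~\ref{ass:mean} and~\ref{ass:var}, which are in force from now on.
\end{remark}

The letters $C,c$ denote positive constants depending only on $(L,\eta,q,r)$, and $\kappa$ denotes an exponent depending only on $r$. For $p\ge2$, the symbol $M_p$ denotes a quantity $C(pd)^\kappa\ge1$. All of these may change from line to line. The constants $C,c,\kappa$ never depend on $d,\beta,\lambda,\varepsilon,n$ or $p$.

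We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector, $\|\cdot\|_{L^p}$ for the norm of $L^p(\pi_\beta)$, and $\bB_R$ for the closed ball of radius $R$ about the origin. Higher derivatives are measured in operator norm. Further, $W_j$ is the Wasserstein distance of order $j$, $\mathrm{KL}$ is relative entropy, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The semigroup of \eqref{eq:sde} is $(P_t)$, with generator $\cA=\beta^{-1}\Delta-\ip h\nabla$.

The next two propositions collect standard facts. Their proofs are in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:geometry}
One has $|h(\theta)-h(\theta')|\le C(1+|\theta|+|\theta'|)^{2r}|\theta-\theta'|$ and $\ip\theta{h(\theta)}\ge|\theta|^2-C$. If $Z\sim\pi_\beta$, then $\|Z\|_p\le M_p$. Moreover, there are $K,R\in[1,C]$ such that $u+K|\cdot|^2/2$ is convex, $u$ is $1$-strongly convex on every convex set disjoint from $\bB_R$, and
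\begin{equation}\label{eq:twopoint}
\ip{\theta-\theta'}{h(\theta)-h(\theta')}\ge|\theta-\theta'|^2\qquad\text{if }|\theta|\ge3R\text{ or }|\theta-\theta'|\ge4R.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:mixing}
There is $\tau_0=e^{C\beta}\ge e$ such that, whenever the right-hand sides are finite,
\begin{align}
\|\nabla P_tf\|_\infty&\le\tau_0e^{-t/\tau_0}\|\nabla f\|_\infty,&
\|P_tf-\pi_\beta(f)\|_{L^2}&\le e^{-t/\tau_0}\|f\|_{L^2},\label{eq:mix}\\
\|P_tf\|_{L^4}&\le\|f\|_{L^2}\quad(t\ge\tau_0),&
W_2^2(\mu,\pi_\beta)&\le2\tau_0\beta^{-1}\mathrm{KL}(\mu|\pi_\beta).\label{eq:hyper}
\end{align}
\end{proposition}

\subsection{Mechanism of the algorithm and of its error}

TheoPouLa is the recursion $\theta_0^\lambda=\theta_0$,
\[
\theta_{n+1}^\lambda=\theta_n^\lambda-\lambda H_\lambda(\theta_n^\lambda,X_{n+1})+\sqrt{2\lambda\beta^{-1}}\,\xi_{n+1},\qquad
H_\lambda(\theta,x)=\mathsf T(G(\theta,x))+\frac{\eta\theta|\theta|^{2r}}{1+\sqrt\lambda|\theta|^{2r}},
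\]
where $\mathsf T$ acts on each coordinate by
\begin{equation}\label{eq:T}
\mathsf T(z)=\frac{z}{1+\sqrt\lambda|z|}\Big(1+\frac{\sqrt\lambda}{\varepsilon+|z|}\Big)
=z-\frac{\sqrt\lambda\,\omega(z)}{1+\sqrt\lambda|z|},\qquad
\omega(z):=z|z|-\frac z{\varepsilon+|z|}.
\end{equation}
Since $|\mathsf T(z)|\le(|z|+\sqrt\lambda)/(1+\sqrt\lambda|z|)$ and $\lambda\le1$,
\begin{equation}\label{eq:Tbounds}
|\mathsf T(z)|\le\min\{\lambda^{-1/2},\,1+|z|\},\qquad|\mathsf T(z)-z|\le\sqrt\lambda\,(1+z^2).
\end{equation}
We write $h_\lambda(\theta)=\E[H_\lambda(\theta,X_0)]$.

The following picture motivates the results. Taming changes the drift by order $\sqrt\lambda$. Along a path of length $\ell$, such a change tilts the stationary log-density by about $\beta\ell\sqrt\lambda$, however high the barriers on the path are. The bias should therefore reflect the length of the routes that the process follows, and not the time it needs to follow them. In dimension $d$, routes closer than about $\sqrt{d/\beta}$ cannot be kept apart. At this resolution, a route in a bounded region has length at most about $(\beta/d)^{d/2}$.

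\subsection{Convergence Analysis}

For a sufficiently large constant $C_*=C_*(L,\eta,q,r)$, define
\begin{equation}\label{eq:Lambda}
\Lambda:=\max\Big\{1,\frac{C_*\beta}{d}\Big\}^{d/2},\qquad
\tau:=\begin{cases}1,&C_*\beta\le d,\\ e^{C_*\beta},&C_*\beta>d.\end{cases}
\end{equation}

\begin{theorem}\label{thm:W1}
Let Assumptions~\ref{ass:mean} and~\ref{ass:var} hold and let $\E|\theta_0|<\infty$. Then, for all $\lambda\in(0,1]$ and $n\ge0$,
\[
W_1(\cL(\theta_n^\lambda),\pi_\beta)\le C(\beta+d)^\kappa\Big[\Lambda\sqrt\lambda+(1+\E|\theta_0|)\,e^{-c\lambda n/\tau}\Big].
\]
\end{theorem}

\begin{corollary}\label{cor:W2}
If in addition $\E|\theta_0|^2<\infty$, then
\[
W_2(\cL(\theta_n^\lambda),\pi_\beta)\le C(\beta+d)^\kappa\Big[\min\big\{\tau\lambda^{1/2},\,\Lambda^{1/2}\lambda^{1/4}\big\}+(1+\|\theta_0\|_2)\,e^{-c\lambda n/\tau}\Big].
\]
\end{corollary}

The corollary yields an optimization guarantee.

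\begin{theorem}\label{thm:risk}
Let Assumptions~\ref{ass:mean} and~\ref{ass:var} hold, let $\beta\ge2d$, and let $\E|\theta_0|^{4r+2}<\infty$. With $C'$ depending only on this moment and on $(L,\eta,q,r)$,
\[
\E[u(\theta_n^\lambda)]-\min u\le C'\beta^\kappa\Big[\min\big\{\tau\lambda^{1/2},\Lambda^{1/2}\lambda^{1/4}\big\}+e^{-c\lambda n/\tau}\Big]+\frac d\beta\log\frac{C\beta}d.
\]
\end{theorem}

\begin{remark}
To reach a small excess risk $\delta$, take $\beta=C(d/\delta)\log(1/\delta)$, then $\lambda$ a small multiple of $\delta^4\beta^{-4\kappa}\Lambda^{-2}$, and then $n$ large. For fixed $d$ this allows $\lambda=\delta^{d+O(1)}$, whereas \eqref{eq:old} requires $\lambda$ exponentially small in $1/\delta$. The number of iterations is still exponential in $\beta$, through $\tau$.
\end{remark}

We turn to lower bounds. Let $\mathfrak F_d$ be the class of problems \eqref{eq:problem} in which $X_0$ takes finitely many values and, for every $x$, the map $G(\cdot,x)$ is $L$-Lipschitz with $|G(0,x)|\le L$. These problems satisfy our assumptions and those of \cite{LS}. With $\theta_0=0$, put
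\[
\Gamma_j(\beta,d):=\sup_{\mathfrak F_d}\ \liminf_{\lambda\to0}\ \lambda^{-1/2}\limsup_{n\to\infty}W_j(\cL(\theta_n^\lambda),\pi_\beta),\qquad j=1,2.
\]
Any constant $C_1$ for which \eqref{eq:old} holds on $\mathfrak F_d$ is at least $\Gamma_1(\beta,d)$.

\begin{theorem}\label{thm:lower}
There is $L_0=L_0(\eta,r)$ such that the following hold for $L\ge L_0$ and every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $d\ge6$ and $\beta\ge Cd$, then
\[
\Gamma_1(\beta,d)\ge\Big(\frac{c\,\beta}{d\log(\beta/d)}\Big)^{(d-5)/2}.
\]
\item[(ii)] If $\beta\ge2$, then $\Gamma_2(\beta,1)\ge ce^{\beta/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:W1} and~\ref{thm:lower}(i) give \eqref{eq:answer}. In particular, the best constant is polynomial in $d$ when $\beta$ is a small multiple of $d$, and exponential in $d$ when $\beta$ is a large multiple of $d$. For fixed $d\ge6$ and $\beta\to\infty$ it is $\beta^{d/2+O(1)}$, where the $O(1)$ does not depend on $d$. Part (ii) shows that Theorem~\ref{thm:W1} becomes false if $W_1$ is replaced by $W_2$.
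\end{remark}

\section{Comparison with Other Langevin-based Algorithms}\label{sec:comparison}

Relative to \cite{LS}, the algorithm is the same and the assumptions are weaker. The bias constant is polynomial in either of $d$ and $\beta$ when the other is fixed. The transient term has a polynomial prefactor, and its rate does not deteriorate as $d$ grows.

The closest recent bound with explicit dependence on both parameters is that of Lytras, Makras and Sabanis \cite{LMS}. They study a tamed scheme with exact subgradients, including a coordinate-wise version. They obtain the $W_2$ rate $1/4$, with constants polynomial in $d$ and in general exponential in $\beta$. Their potentials may be nonsmooth, which ours may not. In our setting, Corollary~\ref{cor:W2} doubles this rate with constants of the same type. It also gives the rate $1/4$ with a constant polynomial in $\beta$ for fixed $d$.

Higher orders in $\lambda$ can be reached by changing the taming. For exact gradients, see \cite{mTULA} and, under a log-Sobolev inequality, \cite{kTULA,LN}. For stochastic gradients, Zhou and Chen \cite{RELTA} prove first-order stationary accuracy in $W_1$ and $W_2$ for RELTA-SGLD, assuming a $C^2$ mean gradient and higher moments. By Theorem~\ref{thm:lower}, no order above $1/2$ is possible for TheoPouLa itself. Our improvement concerns the constant, which in those works is obtained from the long-time convergence of the diffusion.

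The bound $\tau\sqrt\lambda$ in Corollary~\ref{cor:W2} follows by familiar entropy methods once Lemma~\ref{lem:shadow} below is available. The main new points are the factor $\Lambda$ and the corresponding lower bound. We know of no earlier result of either kind for a tamed stochastic gradient algorithm.

\section{Examples}\label{sec:examples}

This section describes the objectives used for Theorem~\ref{thm:lower}. The gradient noise is supplied by Lemma~\ref{lem:response}. In the constructions of objectives and noise, the constants depend only on $\eta$ and $r$.

For $\varrho\in(0,1]$, call $u$ \emph{$\varrho$-regular} if it is smooth, $\nabla u(\theta)=\eta\theta|\theta|^{2r}$ outside $\bB_3$, and $\|\nabla^2u\|\le C$ and $\|\nabla^3u\|\le C/\varrho$ on $\bB_3$.

\subsection{Toy example: two wells}\label{sec:wells}

For $d=1$, fix an even, nonnegative, $1$-regular function $u$ with $u=1$ on $[-\frac12,\frac12]$ and $u=0$ on $[1,2]$. Then $\pi_\beta([-\frac12,\frac12])\le e^{-\beta}$. Taming will move mass of order $\sqrt\lambda$ from one well to the other, across a region that is almost empty.

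\subsection{A long valley in high dimension}\label{sec:valley}

Let $d\ge6$ and $\beta\ge Cd$, and put $\varrho^2=20(d/\beta)\log(\beta/d)$. If $C$ is large, then $\varrho$ is as small as we wish and
\begin{equation}\label{eq:rho}
\beta\varrho^2\ge d,\qquad e^{-\beta\varrho^2}\le\varrho^{40d}.
\end{equation}

\begin{lemma}\label{lem:path}
There are a multiple $N\ge8$ of $4$ with $C^{-d}\varrho^{2-d}\le N\le\varrho^{-d}$, and distinct points $z_0,\dots,z_N\in\bB_1$, such that the segments $S_j=[z_{j-1},z_j]$ satisfy $\dist(S_i,S_j)>4\varrho$ whenever $|i-j|\ge2$.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. Let $\ell_j$ be the length of $S_j$. Decompose $\theta-z_{j-1}$ into its coordinate $t$ along $S_j$ and its orthogonal part $\theta_\perp$, and set
\[
\chi_j(\theta)=\zeta(|\theta_\perp|^2/\varrho^2)\,\zeta(-t/\varrho)\,\zeta((t-\ell_j)/\varrho).
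\]
Then $\chi_j=1$ within distance $\varrho/2$ of $S_j$, it is supported within distance $2\varrho$ of $S_j$, and $\|\nabla^k\chi_j\|\le C\varrho^{-k}$ for $k\le3$. Near any point at most two of the $\chi_j$ are nonzero, and their indices are consecutive.

Let $u_0$ be the regularizer in \eqref{eq:problem} multiplied by a fixed smooth radial cutoff with values in $[0,1]$, equal to $0$ on $\bB_2$ and to $1$ outside $\bB_3$. The objective
\begin{equation}\label{eq:valley}
u=u_0+\varrho^2\prod_{j=1}^N(1-\chi_j)
\end{equation}
is $\varrho$-regular. It vanishes within distance $\varrho/2$ of the path $\bigcup_jS_j$.

\section{Overview of the Proofs}\label{sec:proofs}

We first show that the algorithm stays close, for all time, to a Langevin diffusion with a small additional drift. We then bound the effect of such a drift on the law. The lemmas of this section are proved in Appendix~\ref{app:lemmas}. We write $\theta_n$ for $\theta_n^\lambda$.

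\subsection{Auxiliary processes}

Realize the noise as $\sqrt\lambda\,\xi_{n+1}=B_{(n+1)\lambda}-B_{n\lambda}$, and let $Z_0\sim\pi_\beta$ be independent of everything else. We use the filtration generated by $B$, with $\theta_0$, $Z_0$ and all the data included at time zero.

\begin{definition}
A continuous adapted process $Y$ has \emph{perturbation} $v$ if $v$ is progressively measurable and
\[
\rd Y_t=(-h(Y_t)+v_t)\,\rd t+\sqrt{2\beta^{-1}}\,\rd B_t.
\]
It is \emph{admissible} if $\|Y_t\|_p\le M_p$ and $\|v_t\|_p\le M_p\sqrt\lambda$ for all $t\ge0$ and $p\ge2$.
\end{definition}

An admissible process satisfies the trivial bound $W_2(\cL(Y_t),\pi_\beta)\le M_2$, and its time shifts are admissible. Its \emph{restart} is $Y'_t=Y_t-(1-t)_+(Y_0-Z_0)$. This process has perturbation $v'_t=v_t+\mathbf 1_{t<1}(Y_0-Z_0)+h(Y'_t)-h(Y_t)$. By Proposition~\ref{prop:geometry},
\begin{equation}\label{eq:restart}
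Y'_0\sim\pi_\beta,\qquad\|v'_t\|_p\le M_p\ \text{ for }t<1,\qquad(Y'_t,v'_t)=(Y_t,v_t)\ \text{ for }t\ge1.
\end{equation}

For Lipschitz $f$, interior parabolic regularity shows that $P_tf$ is $C^{1,2}$ for $t>0$, and its gradient is bounded by \eqref{eq:mix}. If $Y$ is admissible, or if $f$ and $v$ are bounded, It\^o's formula gives
\begin{equation}\label{eq:duhamel}
\E f(Y_t)=\E P_{t-t_0}f(Y_{t_0})+\int_{t_0}^t\E\ip{v_s}{\nabla P_{t-s}f(Y_s)}\,\rd s,\qquad t\ge t_0.
\end{equation}

\subsection{Primary estimates}

The first two lemmas connect the algorithm with admissible processes.

\begin{lemma}\label{lem:moments}
If $\theta_0=x$ is deterministic, then $\|\theta_n\|_p\le e^{-\eta\lambda n/8}|x|+M_p$ for all $n\ge0$ and $p\ge2$.
\end{lemma}

\begin{lemma}\label{lem:shadow}
Suppose that
\begin{equation}\label{eq:prepared}
\sup_n\|\theta_n\|_p\le M_p\qquad\text{for all }p\ge2.
\end{equation}
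Then there is an admissible process $Y$ with $\sup_n\|\theta_n-Y_{n\lambda}\|_2\le M_2\sqrt\lambda$.
\end{lemma}

The next lemma gives the estimates in $W_2$.

\begin{lemma}\label{lem:W2}
There is $c_*=c_*(L,\eta,q,r)>0$ such that every admissible $Y$ satisfies, for $t\ge0$,
\begin{enumerate}
\item[(a)] $W_2(\cL(Y_t),\pi_\beta)\le M_2(\sqrt\lambda+e^{-t/8})$ if $\beta\le c_*d$;
\item[(b)] $W_2(\cL(Y_t),\pi_\beta)\le\tau_0M_2(\sqrt\lambda+e^{-t/(3\tau_0)})$ for every $\beta\ge1$.
\end{enumerate}
\end{lemma}

We come to the central estimate. When $\nabla P_tf$ is measured in $L^b$ with $b$ close to $1$, its time integral depends on the mixing time $\tau_0$ only through $\log\tau_0$.

\begin{lemma}\label{lem:gradient}
Let $\beta>c_*d$. There is $\Lambda_0\in[1,(C\beta/d)^{d/2}]$ with the following property. For $p\ge\max\{4,\log\tau_0\}$, $b=p/(p-1)$, $t>0$ and $f\in L^2(\pi_\beta)$,
\[
\|\nabla P_tf\|_{L^b}\le a_p(t)\|f\|_{L^b},\qquad a_p(t):=2\beta p^2\Lambda_0\,t^{-1+1/p}e^{-t/(p\tau_0)}.
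\]
Moreover, $\int_0^\infty a_p(t)e^{t/(2p\tau_0)}\,\rd t\le A_p:=4e\beta p^3\Lambda_0$.
\end{lemma}

To use this bound in \eqref{eq:duhamel}, we compare the law of $Y_s$ with $\pi_\beta$.

\begin{lemma}\label{lem:density}
Let $\beta>c_*d$ and let $Y$ be admissible. There are numbers $p,T,D$ with
\[
2\max\{4,\log\tau_0\}\le p\le C\beta,\qquad T\le C\beta^\kappa\tau_0,\qquad D\le C\beta^\kappa,
\]
such that the following holds if $D\Lambda_0\sqrt\lambda\le1$. For every $t\ge T$ there is a probability density $\rho$ with respect to $\pi_\beta$ satisfying $\|\rho\|_{L^p}\le6$ and $\mathrm{TV}(\cL(Y_t),\rho\pi_\beta)\le\tau_0^{-4}$.
\end{lemma}

The last lemma is used for the lower bounds. It shows that the gradient noise can be chosen to steer the taming error.

\begin{lemma}\label{lem:response}
Let $u$ be $\varrho$-regular and $L\ge L_0(\eta,r)$. Let $f$ be smooth, with bounded derivatives of all orders and $\pi_\beta(f)=0$. Then $\varphi=\int_0^\infty P_tf\,\rd t$ is smooth and Lipschitz, and $\cA\varphi=-f$.

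Let $a$ be smooth and supported in $\bB_3$, with $|a|\le\varrho$, $|\nabla a|\le1$ and $\|\nabla^2a\|\le1$. For each $i\in\{1,\dots,d\}$ there is a problem in $\mathfrak F_d$ with objective $u$ such that, for $\theta_0=0$,
\[
\liminf_{\lambda\to0}\lambda^{-1/2}\limsup_{n\to\infty}|\E f(\theta_n)|\ge\frac12\Big|\int a\,\partial_i\varphi\,\rd\pi_\beta\Big|.
\]
\end{lemma}

\subsection{Proofs of main results}

It suffices to prove Theorem~\ref{thm:W1} and Corollary~\ref{cor:W2} under \eqref{eq:prepared}, without the factors involving $\theta_0$. To see this, let $\theta_0=x$, and let $n_0\ge0$ be the first integer with $(1+|x|)e^{-\eta\lambda n_0/8}\le1$. By Lemma~\ref{lem:moments}, the chain $(\theta_{n_0+n})_n$ satisfies \eqref{eq:prepared}. If $c\le\eta/8$, the time shift costs a factor $e^{c\lambda n_0/\tau}\le e(1+|x|)$ in the transient term. For $n<n_0$, the same lemma gives $W_2(\cL(\theta_n),\pi_\beta)\le M_2(1+|x|)e^{-\eta\lambda n/8}$. A random $\theta_0$ is handled by convexity of $W_1$ and $W_2^2$.

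We therefore assume \eqref{eq:prepared} and take $Y$ from Lemma~\ref{lem:shadow}. If $\beta\le c_*d$, both results follow from Lemma~\ref{lem:W2}(a). In the next two proofs, $\beta>c_*d$. We take $C_*>1/c_*$ large, so that $\tau=e^{C_*\beta}$ and $\Lambda_0\le\Lambda$. We use the elementary inequality
\begin{equation}\label{eq:min}
\min\{1,e^{A-s}\}\le e^{1-s/A},\qquad A\ge1,\ s\ge0.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:W1}}]
Take $p,T,D$ from Lemma~\ref{lem:density}. If $D\Lambda_0\sqrt\lambda>1$, the trivial bound $M_2$ suffices. Otherwise put $b=p/(p-1)$, and note that $b\le2$ and $b^2\le p/(p-2)$. For bounded $\psi\ge0$ and $s\ge T$, two applications of H\"older's inequality give
\begin{align*}
\E[|v_s|\psi(Y_s)]&\le\|v_s\|_p\big(6\|\psi^b\|_{L^b}+\tau_0^{-4}\|\psi\|_\infty^b\big)^{1/b}\\
&\le M_p\sqrt\lambda\,\big(6\|\psi\|_{L^{p/(p-2)}}+\tau_0^{-2}\|\psi\|_\infty\big).
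\end{align*}
Let $f$ be $1$-Lipschitz with $f(0)=0$, so that $\|f\|_{L^2}\le M_2$. Apply \eqref{eq:duhamel} with $t_0=T$, and the last display with $\psi=|\nabla P_{t-s}f|$. By \eqref{eq:mix} and Lemma~\ref{lem:gradient} with exponent $p/2$, for $t\ge T$,
\[
|\E f(Y_t)-\pi_\beta(f)|\le\tau_0e^{-(t-T)/\tau_0}M_2+M_p\sqrt\lambda\,(6A_{p/2}M_2+1).
\]
Since $p,d\le C\beta$, Kantorovich duality yields
\[
W_1(\cL(Y_t),\pi_\beta)\le C\beta^\kappa\Lambda_0\sqrt\lambda+M_2\min\{1,e^{A-t/\tau_0}\},\qquad A:=\log\tau_0+T/\tau_0\le C\beta^\kappa.
\]
Here the trivial bound justifies the minimum and covers $t<T$. Apply \eqref{eq:min}, and choose $C_*$ so large that $A\tau_0\le\tau$. Lemma~\ref{lem:shadow} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:W2}}]
Lemma~\ref{lem:W2}(b), the trivial bound, and \eqref{eq:min} with $A=\log\tau_0$ give the estimate with $\tau\lambda^{1/2}$. It remains to treat the case $\tau\lambda^{1/2}>\Lambda^{1/2}\lambda^{1/4}$, in which $\tau^{-2}<\sqrt\lambda$.

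Couple $\theta_n$ and $Z\sim\pi_\beta$ optimally for $W_1$. Let $p=2+2\log\tau\le C\beta$, and let $M=M_p$ bound $\|\theta_n-Z\|_p$. Splitting according to whether $|\theta_n-Z|\le eM$ gives
\[
\E|\theta_n-Z|^2\le eM\,W_1(\cL(\theta_n),\pi_\beta)+M^2e^{2-p}\le eM\,W_1(\cL(\theta_n),\pi_\beta)+M^2\sqrt\lambda.
\]
Insert the bound on $W_1$ and take square roots.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:risk}}]
We have $|u(\theta)-u(\theta')|\le C(1+|\theta|+|\theta'|)^{2r+1}|\theta-\theta'|$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:moments} give
$\E u(\theta_n)-\pi_\beta(u)\le C'd^\kappa W_2(\cL(\theta_n),\pi_\beta)$, to which Corollary~\ref{cor:W2} applies.

Let $\theta^*$ minimize $u$, and put $\bar u=u-u(\theta^*)$. The function $\Phi(s)=\log\int e^{-s\bar u}\,\rd\theta$ is convex and decreasing. Hence
\[
\pi_\beta(\bar u)=-\Phi'(\beta)\le\frac{\Phi(d)-\Phi(\beta)}{\beta-d}\le\frac2\beta\big(\Phi(d)-\Phi(\beta)\big).
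\]
Since $\bar u(\theta)\ge u(\theta)-u(0)\ge|\theta|^2-C$, we have $e^{\Phi(d)}\le C^d\vol(\bB_1)$. Also $|\theta^*|\le C$, so $\bar u(\theta)\le C|\theta-\theta^*|^2$ when $|\theta-\theta^*|\le1$. Integration over the ball of radius $\sqrt{d/\beta}$ about $\theta^*$ gives $e^{\Phi(\beta)}\ge e^{-Cd}(d/\beta)^{d/2}\vol(\bB_1)$. Thus $\pi_\beta(\bar u)\le(d/\beta)\log(C\beta/d)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
(i) Take $u$ from \eqref{eq:valley}, and let $\nu(\rd\theta)=e^{-\beta u}\,\rd\theta/\vol(\bB_1)$. The $2\varrho$-neighborhood of each segment is covered by at most $3/\varrho$ balls of radius $3\varrho$. Outside these neighborhoods, $u=u_0+\varrho^2$. Since $\beta\ge d$ and $u_0\ge\max\{0,|\theta|^2-C\}$, \eqref{eq:rho} gives
\begin{equation}\label{eq:mass}
\nu(\R^d)\le3N\varrho^{-1}(3\varrho)^d+C^d\varrho^{40d}\le C^dN\varrho^{d-1}.
\end{equation}

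\emph{The test function.} Let $\psi(y)=c\varrho\,\zeta(4|y|^2/\varrho^2)$, with $c\le1$ chosen so that $\psi$ is $1$-Lipschitz. It is supported in $\bB_{\varrho/2}$, and $m_1:=\int\psi\,\rd y/\vol(\bB_1)\ge c\varrho(\varrho/3)^d$. Put
\[
f=\sum_{k=1}^{N/4}\big[\psi(\cdot-z_{2k+N/2})-\psi(\cdot-z_{2k})\big].
\]
The bumps have disjoint supports, on which $u=0$. So $f$ is $1$-Lipschitz and $\nu(f)=0$. Let $\varphi$ be as in Lemma~\ref{lem:response}. Integration by parts gives
\begin{equation}\label{eq:weak}
\int\ip{\nabla\varphi}{\nabla w}\,\rd\nu=\beta\int fw\,\rd\nu\qquad\text{for smooth Lipschitz }w.
\end{equation}
For $|y|\le\varrho/2$, write $\varphi(z_{2k+N/2}+y)-\varphi(z_{2k}+y)$ as the integral of $\nabla\varphi$ along the path translated by $y$. This portion of the path has length at most $N$, and $u$ vanishes on its translate. Multiplying by $\psi(y)$ and using the Cauchy--Schwarz inequality in $y$, we find $\int f\varphi\,\rd\nu\le N^2\|\nabla\varphi\|_{L^2(\nu)}$. By \eqref{eq:weak} with $w=\varphi$,
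\begin{equation}\label{eq:energy}
\|\nabla\varphi\|_{L^2(\nu)}\le\beta N^2.
\end{equation}

\emph{A coordinate along the valley.} Let $\chi=\sum_j\chi_j$. Fix a smooth function $\iota$ on $\R$ with $\iota(s)=1/s$ for $s\ge\frac12$, and set
\[
\Psi=\iota(\chi)\sum_{j=1}^Nj\chi_j,\qquad\mathbf a=(1-\zeta(\chi))\nabla\Psi.
\]
Within distance $\varrho/2$ of $z_j$, $j\ge1$, we have $|\Psi-j|\le1$. Therefore
\begin{equation}\label{eq:cov}
\int f\Psi\,\rd\nu\ge\frac N4\Big(\frac N2-2\Big)m_1\ge\frac{N^2m_1}{16}.
\end{equation}
Where $\chi>\frac12$, locally $\Psi=j+\chi_{j+1}/\chi$ for some $j$. Hence $\|\nabla^k\mathbf a\|\le C\varrho^{-k-1}$ for $k=0,1,2$, with no factor $N$. The remainder $\nabla\Psi-\mathbf a$ is bounded by $CN/\varrho$ and is supported in $\bB_2\cap\{\chi\le\frac34\}$. On this set $u\ge\varrho^2(1-\chi)\ge\varrho^2/4$, so its $\nu$-measure is at most $2^d\varrho^{10d}$. Combining \eqref{eq:weak}--\eqref{eq:cov},
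\[
\int\ip{\mathbf a}{\nabla\varphi}\,\rd\nu\ge\beta N^2\Big(\frac{m_1}{16}-CN2^{d/2}\varrho^{5d-1}\Big)\ge C^{-d}\beta N^2\varrho^{d+1},
\]
because $N\le\varrho^{-d}$ and $\varrho$ is small.

\emph{Conclusion.} Divide by \eqref{eq:mass}, and use $\beta\varrho^2\ge d$ and the lower bound on $N$. Some coordinate $i$ then satisfies $\int\mathbf a^{(i)}\partial_i\varphi\,\rd\pi_\beta\ge C^{-d}\varrho^{2-d}$. Apply Lemma~\ref{lem:response} with $a=c\varrho^3\mathbf a^{(i)}$. Since $f$ is $1$-Lipschitz, we obtain $\Gamma_1\ge C^{-d}\varrho^{5-d}$. As $d\le6(d-5)$, this proves (i).

\medskip
(ii) Take $u$ from Section~\ref{sec:wells}. Fix a smooth, odd, nondecreasing $f$ with $f=1$ on $[\frac12,\infty)$. Let $\rho_\beta$ be the Lebesgue density of $\pi_\beta$. Integrating $\cA\varphi=-f$ gives
\[
\rho_\beta(\theta)\varphi'(\theta)=\beta\int_\theta^\infty f\,\rd\pi_\beta\ge\beta\Big(\frac12-\frac32e^{-\beta}\Big)\ge\frac\beta4,\qquad|\theta|\le\tfrac12.
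\]
Apply Lemma~\ref{lem:response} with a fixed nonnegative bump $a\not\equiv0$ supported in $[-\frac12,\frac12]$. It gives a problem with $\liminf_\lambda\lambda^{-1/2}\limsup_n|\E f(\theta_n)|\ge c$. Write $w_n=W_2(\cL(\theta_n),\pi_\beta)$. Taylor's formula under an optimal coupling gives
\[
|\E f(\theta_n)|\le\|f'\|_{L^2}w_n+Cw_n^2\le Ce^{-\beta/2}w_n+Cw_n^2.
\]
For fixed $\beta$, Corollary~\ref{cor:W2} shows that $\limsup_nw_n^2=O(\lambda)$. This proves (ii).
\end{proof}

\section{Conclusion and Discussion}

The worst-case $W_1$ bias of TheoPouLa is governed by the number of cells of radius $\sqrt{d/\beta}$ needed to cover the nonconvex region. The mixing time enters our bound on the bias only through its logarithm. In $W_2$, by contrast, the coefficient of $\sqrt\lambda$ is exponential in $\beta$ already for two wells on the line.

Two gaps remain between our bounds: the polynomial prefactor, which we have not optimized, and the factor $\log(\beta/d)$ in the base of the lower bound. The lower bound is a worst-case statement whose objective depends on $\beta$ and $d$, so a particular objective may behave much better. Finally, all results hold $L$ and $\eta$ fixed. For a given network architecture, their dependence on $d$ has to be examined separately.

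\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:geometry}}]
The first two bounds follow from Assumption~\ref{ass:mean}, $|g(\theta)|\le L(1+|\theta|)^q$ and $q\le2r$. Integration by parts gives $\E[|Z|^{p-2}\ip Z{h(Z)}]=\beta^{-1}(d+p-2)\E|Z|^{p-2}$. Hence $\E|Z|^p\le(C+d+p)\E|Z|^{p-2}$, and $\|Z\|_p^2\le C+d+p$.

Along any line, parametrized at unit speed, the second derivative of $u$ is almost everywhere at least $\eta|\theta|^{2r}-L(1+2|\theta|)^{q-1}$. This tends to infinity with $|\theta|$. Choose $K$ and then $R$ so that it is at least $-K$ everywhere and at least $K+2$ outside $\bB_R$. The convexity statements follow. In either case of \eqref{eq:twopoint}, at most half of the segment $[\theta,\theta']$ lies in $\bB_R$. The average of the second derivative over the segment is then at least $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mixing}}]
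The quantity $\ip{x-y}{h(x)-h(y)}/|x-y|^2$ is always at least $-K$, and is at least $1$ for $|x-y|\ge4R$. For such drifts and $\beta\ge1$, Eberle's reflection coupling theorem \cite[Theorem~1 and Corollary~2]{Eb} gives
\[
W_1(\delta_xP_t,\delta_yP_t)\le e^{C\beta}\exp(-e^{-C\beta}t)\,|x-y|,
\]
where $C$ depends only on $K$ and $R$. This is the first bound in \eqref{eq:mix}.

For the others we use a bounded perturbation, as in \cite{Ma}. Let $\psi(\theta)=(K+1)\int_0^{|\theta|}\min\{s,(2R-s)_+\}\,\rd s$. Its Hessian is $(K+1)I$ inside $\bB_R$ and at least $-(K+1)I$ almost everywhere. So $u+\psi$ is $1$-strongly convex, while $0\le\psi\le(K+1)R^2$. The Bakry--\'Emery criterion and the Holley--Stroock lemma give
\[
\mathrm{Ent}_{\pi_\beta}(f^2)\le2\tau_0\beta^{-1}\int|\nabla f|^2\,\rd\pi_\beta\qquad\text{if }\tau_0\ge e^{\beta(K+1)R^2}.
\]
The remaining three bounds are the spectral gap, Gross's hypercontractivity and the Otto--Villani inequality implied by this log-Sobolev inequality \cite[Chapters~5 and~9]{BGL}.
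\end{proof}

We also use two martingale inequalities in $\R^d$, valid for $p\ge2$. First, if $\E[V|U]=0$, then
\begin{equation}\label{eq:smooth}
\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2.
\end{equation}
Indeed, $s\mapsto\|U+sV\|_p^2$ has derivative zero at $0$, and H\"older's inequality bounds its second derivative by $2(p-1)\|V\|_p^2$. Second, martingale differences $V_k$ in a Hilbert space satisfy, with an absolute constant \cite[Theorem~4.1]{Pin},
\begin{equation}\label{eq:rosenthal}
\Big\|\sum_kV_k\Big\|_p\le Cp\Big(\Big\|\sum_k\E_{k-1}|V_k|^2\Big\|_{p/2}^{1/2}+\big\|\max_k|V_k|\big\|_p\Big).
\end{equation}

Finally, let $p>2$ and $b=p/(p-1)$. A symmetric Markov semigroup extends to a holomorphic family of contractions of $L^b$ in the sector $|\arg z|<\frac\pi2(1-|2/b-1|)=\pi/p$ \cite[Chapter~III]{St}. Cauchy's estimate gives the first inequality in
\begin{equation}\label{eq:analytic}
\|\cA P_tf\|_{L^b}\le\frac p{2t}\|f\|_{L^b},\qquad
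\|P_tf-\pi_\beta(f)\|_{L^s}\le2e^{-2t/(p\tau_0)}\|f\|_{L^s}\quad(s=b,p).
\end{equation}
The second follows by Riesz--Thorin interpolation between \eqref{eq:mix} and the operator bound $2$ on $L^1$ and $L^\infty$.

\section{Proofs of Lemmas in Sections~\ref{sec:examples} and~\ref{sec:proofs}}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:path}}]
Let $N=4\lfloor\varrho^2(12\varrho)^{-d}/800\rfloor$, which has the required size for small $\varrho$. Choose the $z_j$ independently and uniformly in $\bB_1$. For $|i-j|\ge2$, consider the bad event $\dist(S_i,S_j)\le4\varrho$.

Parametrize the segments by $[0,1]$, and fix a grid of mesh at most $\varrho$ with at most $3/\varrho$ parameter values. On the bad event, some grid point of $S_i$ lies within $6\varrho$ of a grid point of $S_j$. A grid point of $S_i$ gives weight at least $\frac12$ to one endpoint. Conditioning on all the other points, we see that the bad event has probability at most $9\varrho^{-2}(12\varrho)^d$.

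Each bad event shares a point with at most $8N$ bad events, itself included, and is independent of the family of all the others. Since $e\cdot8N\cdot9\varrho^{-2}(12\varrho)^d\le1$, the symmetric Lov\'asz local lemma \cite[Chapter~5]{AS} shows that with positive probability no bad event occurs.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moments}}]
Put $\alpha(\theta)=\eta|\theta|^{2r}/(1+\sqrt\lambda|\theta|^{2r})$. Then $0\le\lambda\alpha<1$ and $\alpha\ge\frac\eta2\min\{\lambda^{-1/2},|\theta|^{2r}\}$. By \eqref{eq:Tbounds},
\[
|\E\mathsf T(G(\theta,X_0))|\le\min\big\{\sqrt{d/\lambda},\ \sqrt d+L(1+|\theta|)^q\big\}.
\]
For $|\theta|\ge1$ this is at most $\bar C\sqrt d\,\alpha(\theta)$, for some $\bar C\in[1,C]$. If $|\theta|\ge2\bar C\sqrt d$, it follows that $|\theta-\lambda h_\lambda(\theta)|\le(1-\lambda\alpha/2)|\theta|$, with $\alpha\ge\eta/2$. For smaller $|\theta|$ we have $|\theta-\lambda h_\lambda(\theta)|\le|\theta|+C\lambda d^r$. In both cases, since $r\ge\frac12$,
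\[
|\theta-\lambda h_\lambda(\theta)|\le(1-\eta\lambda/4)|\theta|+C\lambda d^r.
\]
The increment $\theta_{n+1}-\theta_n+\lambda h_\lambda(\theta_n)$ is centered given $\theta_n$. Its $L^p$ norm is at most $2\sqrt{\lambda d}+\sqrt{2\lambda}\|\xi_1\|_p\le C\sqrt{\lambda pd}$. By \eqref{eq:smooth} and convexity of the square,
\[
\|\theta_{n+1}\|_p^2\le(1-\eta\lambda/4)\|\theta_n\|_p^2+C\lambda(d^{2r}+p^2d).
\]
Iteration gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:shadow}}]
For $t\in[n\lambda,(n+1)\lambda)$, set
\[
\bar\theta_t=\theta_n-(t-n\lambda)H_\lambda(\theta_n,X_{n+1})+\sqrt{2\beta^{-1}}(B_t-B_{n\lambda}),\qquad
R_t=h(\bar\theta_t)-H_\lambda(\theta_n,X_{n+1}).
\]
Define $E_t=\int_0^te^{-(t-s)}R_s\,\rd s$ and $Y=\bar\theta-E$. Since $\rd E=(R-E)\,\rd t$, the process $Y$ has perturbation $v=E+h(Y)-h(\bar\theta)$. We have $\lambda|H_\lambda(\theta,x)|\le\sqrt\lambda(\sqrt d+|\theta|)$, so $\|\bar\theta_t-\theta_n\|_p\le M_p\sqrt\lambda$. By Proposition~\ref{prop:geometry} and H\"older's inequality, it suffices to prove $\|E_t\|_p\le M_p\sqrt\lambda$ for all $t$ and $p$.

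Write
\[
R_t=[h(\bar\theta_t)-h(\theta_n)]+[h(\theta_n)-h_\lambda(\theta_n)]+V_{n+1},\qquad V_{n+1}=h_\lambda(\theta_n)-H_\lambda(\theta_n,X_{n+1}).
\]
The first bracket has $L^p$ norm at most $M_p\sqrt\lambda$. So does the second, because \eqref{eq:Tbounds} gives
\[
|h(\theta)-h_\lambda(\theta)|\le\sqrt\lambda\,\big(\sqrt d+\E|G(\theta,X_0)|^2+|\theta|^{4r+1}\big).
\]
The $V_k$ are martingale differences for the discrete filtration $\sigma(\theta_0,X_j,\xi_j:1\le j\le k)$. They satisfy
\[
|V_k|\le2\sqrt{d/\lambda},\qquad\E_{k-1}|V_k|^2\le2d+2L^2(1+|\theta_{k-1}|)^{2q}.
\]
Their contribution to $E_t$ is $\sum_kw_kV_k$, with deterministic weights $0\le w_k\le\lambda$ and $\sum_kw_k\le1$. Thus $\sum_kw_k^2\le\lambda$ and $w_k|V_k|\le2\sqrt{\lambda d}$. By \eqref{eq:rosenthal}, this contribution also has $L^p$ norm at most $M_p\sqrt\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:W2}}]
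(a) Let $\psi$ be a smooth radial function with a fixed nondecreasing profile, equal to $|\theta|^2$ on $\bB_{3R}$ and constant outside $\bB_{4R}$. Then $\Delta\psi=2d$ on $\bB_{3R}$, while $\Delta\psi\ge-C$ and $|\ip h{\nabla\psi}|\le C$ everywhere. Put $w=2-(2K+1)(\beta/d)\psi$. If $1\le\beta\le c_*d$ and $c_*$ is small, then $1\le w\le2$ and
\[
\cA w\le-(4K+2)\mathbf 1_{\bB_{3R}}+C(1+\beta)/d\le-(4K+2)\mathbf 1_{\bB_{3R}}+1.
\]
Let $k=-K$ on $\bB_{3R}$ and $k=1$ elsewhere. Then $\cA w-2kw\le-1$. Proposition~\ref{prop:geometry} gives $\ip{y-z}{h(y)-h(z)}\ge k(z)|y-z|^2$ for all $y,z$.

Let $Z$ solve \eqref{eq:sde} from $Z_0$, driven by the same Brownian motion as $Y$. Then $Y-Z$ has finite variation. By It\^o's formula, $m(t)=\E[w(Z_t)|Y_t-Z_t|^2]$ satisfies, almost everywhere,
\[
m'(t)\le-\E|Y_t-Z_t|^2+4\E[|Y_t-Z_t||v_t|]\le-\tfrac14m(t)+8\E|v_t|^2.
\]
Gronwall's inequality proves (a).

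(b) Let $Y'$ be the restart and $k_t=\mathrm{KL}(\cL(Y'_t)|\pi_\beta)$, so that $k_0=0$. Fix $s\in[\tau_0,2\tau_0]$ and a bounded Lipschitz $f$. The function $U(\sigma,\cdot)=\log P_{s-\sigma}e^f$ solves $\partial_\sigma U+\cA U=-\beta^{-1}|\nabla U|^2$. Since $\ip v{\nabla U}-\beta^{-1}|\nabla U|^2\le\beta|v|^2/4$, It\^o's formula gives
\[
\E f(Y'_{t+s})\le\E\log P_se^f(Y'_t)+\frac\beta4\int_t^{t+s}\E|v'_\sigma|^2\,\rd\sigma.
\]
By the Donsker--Varadhan formula and \eqref{eq:hyper}, the first term on the right is at most
$\frac14k_t+\log\|P_se^f\|_{L^4}\le\frac14k_t+\frac12\log\pi_\beta(e^{2f})$.
Multiplying by $2$ and taking the supremum over $f$, we obtain
\[
k_{t+s}\le\frac12k_t+\frac\beta2\int_t^{t+s}\E|v'_\sigma|^2\,\rd\sigma.
\]
For $t\ge\tau_0$, split $[0,t]$ into $\lfloor t/\tau_0\rfloor$ equal intervals. By \eqref{eq:restart}, $k_t\le C\beta M_2^2(\tau_0\lambda+2^{-t/\tau_0})$. The transport inequality in \eqref{eq:hyper} gives (b). For $t<\tau_0$ the trivial bound suffices.
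\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gradient}}]
\emph{Step 1: a partition.} Put $s=\sqrt{d/\beta}$, and take a maximal $s$-separated set $\{x_1,\dots,x_k\}$ in $\bB_{R+3s}$. Comparison of volumes gives $k\le(7+2R/s)^d$. Its Voronoi cells $Q_1,\dots,Q_k$ are convex and partition $\R^d$ up to a null set.

If $Q_j$ misses $\bB_R$, then $u$ is $1$-strongly convex on $Q_j$. If $Q_j$ meets $\bB_R$, then $|x_j|\le R+s$, and we claim that $Q_j$ lies within distance $s$ of $x_j$. Otherwise, by convexity, it would contain a point $y$ with $s<|y-x_j|\le2s$. This point lies in $\bB_{R+3s}$ and contradicts maximality. On such a cell, $u$ differs from the $1$-strongly convex function $u+(K+1)|\cdot-x_j|^2/2$ by at most $(K+1)s^2/2$.

The Brascamp--Lieb inequality on convex sets and the Holley--Stroock lemma now show that each conditional measure $\mu_j=\pi_\beta(\cdot\,|Q_j)$ satisfies
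\[
\operatorname{Var}_{\mu_j}(w)\le C_P\int|\nabla w|^2\,\rd\mu_j,\qquad C_P:=e^{(K+1)d/2}.
\]
Set $\Lambda_0=2k\sqrt{2C_P}$. Since $\beta>c_*d$, we have $1\le\Lambda_0\le(C\beta/d)^{d/2}$.

\emph{Step 2: an interpolation inequality.} We show that, for $\varphi$ in the $L^2$ domain of $\cA$,
\begin{equation}\label{eq:GN}
\|\nabla\varphi\|_{L^b}^b\le\frac{\beta\Lambda_0^{2-b}}{b-1}\,\|\varphi\|_{L^b}^{b-1}\,\|\cA\varphi\|_{L^b}.
\end{equation}
Let $m_j$ be a median of $\varphi$ under $\mu_j$, and let $S=\{m_1,\dots,m_k\}$. For $\alpha>0$ put
\[
D(y)=\alpha+\dist(y,S),\qquad\Xi(y)=\int_0^yD(z)^{b-2}\,\rd z,\qquad I=\int D(\varphi)^{b-2}|\nabla\varphi|^2\,\rd\pi_\beta.
\]
The set $\{\dist(\cdot,S)<z\}$ has length at most $2kz$, and $1<b<2$. By rearrangement,
\[
|\Xi(y)|\le2k\int_0^{|y|/(2k)}z^{b-2}\,\rd z=\frac{(2k)^{2-b}|y|^{b-1}}{b-1}.
\]
As $\Xi$ is Lipschitz, integration by parts and H\"older's inequality give
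\[
I=-\beta\int\Xi(\varphi)\,\cA\varphi\,\rd\pi_\beta\le J:=\frac{\beta(2k)^{2-b}}{b-1}\|\varphi\|_{L^b}^{b-1}\|\cA\varphi\|_{L^b}.
\]
The function $w_j=\operatorname{sign}(\varphi-m_j)\,(D(\varphi)^{b/2}-\alpha^{b/2})$ is a Lipschitz function of $\varphi$, and has median zero under $\mu_j$. A mean and a median differ by at most one standard deviation. Hence
\[
\int w_j^2\,\rd\mu_j\le2\operatorname{Var}_{\mu_j}(w_j)\le2C_P\int D(\varphi)^{b-2}|\nabla\varphi|^2\,\rd\mu_j.
\]
Summing over the cells with weights $\pi_\beta(Q_j)$ gives $\|D(\varphi)^{b/2}\|_{L^2}\le\alpha^{b/2}+\sqrt{2C_PJ}$. By H\"older's inequality,
\[
\|\nabla\varphi\|_{L^b}^b\le I^{b/2}\Big(\int D(\varphi)^b\,\rd\pi_\beta\Big)^{1-b/2}\le J^{b/2}\big(\alpha^{b/2}+\sqrt{2C_PJ}\big)^{2-b}.
\]
Letting $\alpha\to0$ proves \eqref{eq:GN}.

\emph{Step 3: the semigroup.} Put $\tilde f=P_{t/2}f-\pi_\beta(f)$, and apply \eqref{eq:GN} to $\varphi=P_{t/2}\tilde f$. Since $1/(b-1)\le p$, \eqref{eq:analytic} yields
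\[
\|\nabla P_tf\|_{L^b}\le(\beta p^2\Lambda_0/t)^{1/b}\|\tilde f\|_{L^b}\le a_p(t)\|f\|_{L^b}.
\]
The weighted integral of $a_p$ equals $2\beta p^2\Lambda_0\,\Gamma(1/p)(2p\tau_0)^{1/p}$, where $\Gamma$ is Euler's function. It is at most $A_p$, because $\Gamma(1/p)\le p$, $(2p)^{1/p}\le2$ and $\tau_0^{1/p}\le e$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:density}}]
Let $p=\hat C\beta\ge2\max\{4,\log\tau_0\}$, where the constant $\hat C\ge1$ is chosen in Step~2. Fix $M=M_p$ so that the restart of every time shift of $Y$ satisfies $\|v'_t\|_p\le M$ for $t<1$ and $\|v'_t\|_p\le M\sqrt\lambda$ for $t\ge1$. Define
\[
\delta=eM\sqrt\lambda,\qquad\ell(t)=eM\,\mathbf 1_{t<1}+\delta\,\mathbf 1_{t\ge1},\qquad T=1+4p^2\beta M^2\tau_0,\qquad D=8e^2\beta p^3M.
\]
These numbers have the stated sizes, and the hypothesis reads $\delta A_p\le\frac12$. After a time shift, it suffices to prove the conclusion for $Y'_T$.

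\emph{Step 1: bounded perturbations.} Consider, on any filtered probability space, a process with initial law $\pi_\beta$ whose perturbation is bounded by $\ell(t)$. Girsanov's theorem gives an equivalent measure under which it is a stationary solution of \eqref{eq:sde}. The usual moment bound for the exponential martingale shows that the density $\rho_t$ of its law with respect to $\pi_\beta$ satisfies
\[
\|\rho_t\|_{L^p}\le\exp\Big(\frac{p\beta}4\int_0^t\ell(s)^2\,\rd s\Big).
\]
So $\|\rho_t\|_{L^p}$ is bounded on $[0,T]$, and $\|\rho_1\|_{L^p}\le e^{2p\beta M^2}$.

Apply \eqref{eq:duhamel} with $t_0=1$, and take the supremum over $f\in C_c^\infty$ with $\|f\|_{L^b}\le1$, where $b=p/(p-1)$. Symmetry of $P_t$, \eqref{eq:analytic} and Lemma~\ref{lem:gradient} give
\[
\|\rho_t\|_{L^p}\le1+2e^{-2(t-1)/(p\tau_0)}\|\rho_1\|_{L^p}+\delta\int_1^ta_p(t-s)\|\rho_s\|_{L^p}\,\rd s.
\]
Let $y=\sup_{1\le t\le T}e^{(t-1)/(2p\tau_0)}(\|\rho_t\|_{L^p}-2)_+$, which is finite. Since $\delta A_p\le\frac12$, the last display implies $y\le2\|\rho_1\|_{L^p}+y/2$. Therefore
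\[
\|\rho_T\|_{L^p}\le2+4e^{2p\beta M^2-(T-1)/(2p\tau_0)}=6.
\]

\emph{Step 2: removing large perturbations.} Put $w_t=v'_t\mathbf 1_{|v'_t|>\ell(t)}$. By Markov's inequality,
\[
J:=\E\int_0^T|w_t|^2\,\rd t\le TM^2e^{2-p}.
\]
Since $c_*d<\beta\le p$, we have $\beta J\le Cp^\kappa\tau_0e^{-p}$, with $C$ and $\kappa$ independent of $\hat C$. Recall that $\tau_0=e^{C\beta}$. We may thus choose $\hat C$ so large that $\beta J\le\tau_0^{-8}/4$.

Let $\sigma=T\wedge\inf\{t:\int_0^t|w_s|^2\,\rd s\ge1\}$, so that $\mathbb P(\sigma<T)\le J$. Let $\widetilde Y$ equal $Y'$ up to time $\sigma$ and follow \eqref{eq:sde} afterwards. By Novikov's criterion,
\[
\frac{\rd\mathbb Q}{\rd\mathbb P}=\exp\Big(-\sqrt{\beta/2}\int_0^\sigma\ip{w_t}{\rd B_t}-\frac\beta4\int_0^\sigma|w_t|^2\,\rd t\Big)
\]
defines a probability measure, which agrees with $\mathbb P$ at time zero. Under $\mathbb Q$, the process $\widetilde Y$ starts from $\pi_\beta$ and has perturbation $(v'_t-w_t)\mathbf 1_{t\le\sigma}$, which is bounded by $\ell(t)$. By Step~1, its law at time $T$ is $\rho\pi_\beta$ with $\|\rho\|_{L^p}\le6$. Finally, $\mathrm{KL}(\mathbb P|\mathbb Q)\le\beta J/4$, so Pinsker's inequality gives
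\[
\mathrm{TV}(\cL(Y'_T),\rho\pi_\beta)\le J+\sqrt{\beta J/8}\le2\sqrt{\beta J}\le\tau_0^{-4}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:response}}]
\emph{Step 1: two problems with the same objective.} The field $g=\nabla u-\eta\theta|\theta|^{2r}$ vanishes outside $\bB_3$. Since $2r\ge1$, we have $|g|+\|\nabla g\|\le C$, and $\nabla g$ is $(C/\varrho)$-Lipschitz. Let $m=2+\sup|g|$. For $|z|\le m-2$ and $|y|\le1$, define
\[
\Theta(z,y)=\frac14\sum_{\sigma=\pm1}\big[\omega(z+2\sigma m+y)+\omega(z+\sigma m-y)-\omega(z+2\sigma m-y)-\omega(z+\sigma m+y)\big].
\]
Every argument of $\omega$ has the sign of $\sigma$ and modulus at least $1$. Hence $\Theta$ is smooth, and its derivatives up to order three are bounded by $C$, uniformly in $\varepsilon$. Also $\Theta(z,0)=0$. We have $\omega'(x)=2|x|-\varepsilon/(\varepsilon+|x|)^2$, and the last fraction lies in $[0,\frac14]$ for $|x|\ge1$. It follows that $\partial_y\Theta\ge2m-\frac14\ge1$.

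For $|s|\le1$, the equation $\Theta(z,y)=s$ therefore has a unique solution $y=\mathsf Y(z,s)$. The derivatives of $\mathsf Y$ up to order three are bounded by $C$. Since $\mathsf Y(z,0)=0$, we also have $|\partial_z\mathsf Y(z,s)|\le C|s|$. With $e_i$ the $i$-th basis vector, put
\[
y(\theta)=\mathsf Y(g^{(i)}(\theta),a(\theta)),\qquad w(\theta)=\int_{-\infty}^0y(\theta+te_i)\,\rd t.
\]
The function $y$ is supported in $\bB_3$, and $\nabla y$ is bounded by $C$ and $C$-Lipschitz. Here the bound $|a|\le\varrho$ compensates for the Lipschitz constant of $\nabla g$. Consequently $\nabla w$ is bounded by $C$ and $C$-Lipschitz, and $\partial_iw=y$.

Let $X_0$ be uniform on the four points $(1,\pm2m)$, $(-1,\pm m)$, and define
\[
F^\pm(\theta,(x_1,x_2))=u(\theta)-\frac{\eta|\theta|^{2r+2}}{2r+2}+x_2\theta^{(i)}\pm x_1w(\theta).
\]
Since $\E X_0=0$, both problems have objective $u$. Their gradients $G^\pm=g+x_2e_i\pm x_1\nabla w$ are bounded by $C$ and $C$-Lipschitz, so both belong to $\mathfrak F_d$ if $L_0$ is large. With $\omega$ acting on each coordinate, set
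\[
\mathbf b^\pm(\theta)=\E[\omega(G^\pm(\theta,X_0))]+\eta\theta|\theta|^{4r}.
\]
For $j\ne i$, the $j$-th coordinates of $G^+(\theta,X_0)$ and $G^-(\theta,X_0)$ have the same law. In coordinate $i$, the difference $\mathbf b^+-\mathbf b^-$ equals $\Theta(g^{(i)},y)$. Hence
\begin{equation}\label{eq:diffb}
\mathbf b^+-\mathbf b^-=a\,e_i.
\end{equation}

\emph{Step 2: the leading term of the bias.} Fix one of the two problems and omit the sign. In this step, implied constants may depend on everything except $\lambda$ and $n$.

By \eqref{eq:mix}, the integral defining $\varphi$ converges locally uniformly to a Lipschitz solution of $\cA\varphi=-f$. It is smooth by elliptic regularity. Interior Schauder estimates on balls of radius $(1+|\theta|)^{-2r-1}$ show that its derivatives up to order four grow at most polynomially. By \eqref{eq:T},
\[
h_\lambda(\theta)=h(\theta)-\sqrt\lambda\,\mathbf b(\theta)+O\big(\lambda(1+|\theta|)^{6r+1}\big).
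\]
Expand $\varphi(\theta_{n+1})$ about $\theta_n$ with a fourth-order remainder. Odd Gaussian moments vanish, and Lemma~\ref{lem:moments} controls all polynomial factors. We obtain
\[
\E\varphi(\theta_{n+1})-\E\varphi(\theta_n)=-\lambda\E f(\theta_n)+\lambda^{3/2}\E\ip{\mathbf b}{\nabla\varphi}(\theta_n)+O(\lambda^2).
\]
The Ces\`aro averages of the left-hand side tend to zero. The local Lipschitz constant of $\ip{\mathbf b}{\nabla\varphi}$ grows polynomially, so Corollary~\ref{cor:W2} gives
\[
\limsup_{n\to\infty}\Big|\E\ip{\mathbf b}{\nabla\varphi}(\theta_n)-\int\ip{\mathbf b}{\nabla\varphi}\,\rd\pi_\beta\Big|=O(\sqrt\lambda).
\]
Averaging over $n$, we conclude that
\[
\limsup_{n\to\infty}|\E f(\theta_n)|\ge\sqrt\lambda\,\Big|\int\ip{\mathbf b}{\nabla\varphi}\,\rd\pi_\beta\Big|-O(\lambda).
\]
By \eqref{eq:diffb}, for one of the two problems the last integral has modulus at least $\frac12|\int a\,\partial_i\varphi\,\rd\pi_\beta|$.
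\end{proof}

\section{Table of Constants}

Table~\ref{tab:constants} summarizes the dependence on $d$ and $\beta$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Main constants. The upper bounds omit a factor $C(\beta+d)^\kappa$.}\label{tab:constants}
\begin{tabular}{lccc}
\toprule
Quantity & $\beta\le d/C_*$ & $\beta>d/C_*$ & Lower bound (Theorem~\ref{thm:lower})\\
\midrule
Coefficient of $\lambda^{1/2}$ in $W_1$ & $1$ & $(C_*\beta/d)^{d/2}$ & $\big(\frac{c\beta}{d\log(\beta/d)}\big)^{(d-5)/2}$\\
Coefficient of $\lambda^{1/2}$ in $W_2$ & $1$ & $e^{C_*\beta}$ & $ce^{\beta/2}$ for $d=1$\\
Coefficient of $\lambda^{1/4}$ in $W_2$ & $1$ & $(C_*\beta/d)^{d/4}$ & \\
Time scale of the transient & $1$ & $e^{C_*\beta}$ & \\
\bottomrule
\end{tabular}
\end{table}

\end{document}
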